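# A Near-Optimal Worst-Case Lower Bound on Denoiser Calls for Stochastic Denoising Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic deNOising REgularization (SNORE) restores an image by stochastic gradient descent on an objective whose gradient is the average of a denoiser over re-noised inputs. Its authors asked whether other algorithms could reduce its cost. We determine how far this is possible in the worst case. As $\varepsilon\to0$, every randomized algorithm needs $\varepsilon^{-3+o(1)}$ denoiser calls to find a point where the gradient of this objective has norm at most $\varepsilon$. This holds even if the exact minimum mean square error denoiser can be evaluated at any point and any noise level. The hard instances are linear inverse problems in dimension at most $1/\varepsilon$, with a smooth prior whose density is within 1% of a known Gaussian density. For Lipschitz denoisers with bounded residual variance, smooth data-fidelity and bounded initial gap, a known variance reduction method attains the exponent 3. On the same hard instances, Regularization by Denoising reaches the same tolerance for its own objective in $O(\varepsilon^{-2})$ calls.

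## 1 Introduction

An image is commonly restored from a degraded observation $y$ by minimizing

$$\mathcal J(x)=\mathcal F(x,y)+\alpha\mathcal R(x),\qquad x\in\mathbb R^d,\tag{1}$$

where $\mathcal F$ is a data-fidelity term and $\mathcal R$ encodes a prior. Plug-and-Play methods (Venkatakrishnan et al., 2013) and Regularization by Denoising (RED; Romano et al., 2017) access $\mathcal R$ through a Gaussian denoiser. This denoiser is a large network, so the natural measure of cost is the number of calls to it.

Renaud et al. (2024a) proposed SNORE, which adds noise to the iterate before denoising it. They proved that, with the exact denoiser, its bounded trajectories approach the critical points of an explicit objective. They also found it slower than RED for deblurring, and asked whether optimizers such as ADAM or INNA could lower the cost. For a proximal variant, the analysis of Renaud et al. (2024b) gives gradient norm $\varepsilon$ after $O(\varepsilon^{-4})$ calls.

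There are several reasons to hope for a much better rate:

- The noise is chosen by the user, so sampling could be replaced by quadrature.
- The exact denoiser is real-analytic, so its values near one point determine it everywhere.
- Denoisers at higher noise levels already compute Gaussian averages exactly.
- For a Gaussian prior, SNORE and RED have the same gradient, and one call evaluates it.

We show that, in the worst case, none of this improves the exponent obtained by standard variance reduction.

**Contributions.** **(a)** We prove a lower bound of $\varepsilon^{-3+o(1)}$ calls to exact denoisers of arbitrary noise levels, for nearly Gaussian priors in dimension at most $1/\varepsilon$ (Proposition 3.1). **(b)** We extend it to $\Delta v\varepsilon^{-3}$, up to a subpolynomial factor, for residual variance $v^2\ge1$, initial gap $\Delta\le v^2$ and small $\varepsilon$ (Proposition 3.2). This matches the SPIDER method of Fang et al. (2018) (Proposition 3.3). **(c)** We deduce a worst-case separation between the costs of the SNORE and RED objectives (Proposition 3.4).

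## 2 Denoiser Complexity of SNORE

This section recalls the objective (Section 2.1), defines the algorithms that we consider (Section 2.2) and reviews the closest results (Section 2.3).

### 2.1 Background

**Exact denoisers.** The letters $Z,Z'$ denote independent standard Gaussian vectors. For a prior $p$ and $s>0$, let $p_s=p*\mathcal N(0,s^2\mathrm{Id})$. By Tweedie's formula (Efron, 2011), the minimum mean square error (MMSE) denoiser is

$$D_s(x)=\mathbb E[X\mid X+sZ=x]=x+s^2\nabla\log p_s(x),\qquad X\sim p.$$

**Regularizations.** At noise level $\sigma$, RED and SNORE use respectively

$$\mathcal P_\sigma=-\log p_\sigma\qquad\text{and}\qquad\mathcal R_\sigma(x)=\mathbb E\,\mathcal P_\sigma(x+\sigma Z).$$

**Normalization.** Rescaling $x$ by $\sigma$ and dividing (1) by $\alpha$ reduces the problem to $\sigma=\alpha=1$, which we assume from now on. We omit $y$ and write $G=\mathrm{Id}-D_1$ for the residual. Then

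$$\mathcal J=\mathcal F+\mathcal R_1,\qquad\nabla\mathcal J(x)=\nabla\mathcal F(x)+\mathbb E\,G(x+Z).$$

A point $x$ is *$\varepsilon$-stationary* if $\|\nabla\mathcal J(x)\|\le\varepsilon$.

### 2.2 Denoiser-based algorithms

**Definition.** An *algorithm with $N$ calls* knows $d$ and $\mathcal F$, and has a random seed. At most $N$ times, it chooses a pair $(x,s)\in\mathbb R^d\times(0,\infty)$ and receives the exact vector $D_s(x)$. It then outputs a point $\hat x$. Each choice is an arbitrary measurable function of the seed and the previous answers.

Computation and access to $\mathcal F$ are free. The definition covers SNORE, its annealed and proximal versions, ADAM, INNA, quadrature rules and extrapolation across noise levels.

### 2.3 Related Works

**Convergence of SNORE.** In addition to the two works of Renaud et al., Hurault (2026) proves stationarity for annealed SNORE with a positive terminal noise level. These are upper bounds for particular algorithms. We are not aware of an earlier lower bound for the SNORE objective that holds for all algorithms.

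**Lower bounds in non-convex optimization.** Carmon et al. (2020) built chain functions whose coordinates must be discovered in order. Arjevani et al. (2023) slowed such a chain with noise and obtained $\Omega(\varepsilon^{-3})$ for mean-square smooth stochastic gradients. Peng et al. (2026) obtained $\Omega(\sqrt n\,\varepsilon^{-2})$ for sums of $n$ individually smooth functions, by hiding each stage weakly in many components. Our construction also uses a chain with weakly hidden stages.

In these works the proof designs the oracle, and a query returns one sample or one component. Here the prior determines the oracle. Each answer mixes all parts of the instance with infinite precision, and the algorithm controls the mixture through $x$ and $s$.

Kornowski (2026) proves an $\Omega(\delta^{-1}\varepsilon^{-3})$ gradient lower bound for $(\delta,\varepsilon)$-Goldstein stationarity of Lipschitz functions. The difficulty here is different. In our instances $\mathcal F+\mathcal P_1$ has a Lipschitz gradient, and its Goldstein stationary points cost only $O(\varepsilon^{-2})$ calls.

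**Lower bounds with score oracles.** Xun and Price (2026) and Kou and Wang (2026) prove lower bounds for sampling with scores at all noise levels. Their oracles are approximate scores. Ours is exact, so information must be hidden by the prior itself.

## 3 Complexity Analysis

We first state the lower bound (Section 3.1). We then show that it is nearly tight (Section 3.2) and compare it with RED (Section 3.3). The instances are built in Section 4, and the proofs are in Appendices A and B.

### 3.1 Lower bound for nearly Gaussian priors

**Assumption 3.1.** The gradient $\nabla\mathcal F$ is 1-Lipschitz, and $\mathcal J(0)-\inf\mathcal J\le\Delta$.

**Assumption 3.2.** The residual $G$ is 1-Lipschitz, and $\mathbb E\|G(x+Z)-\nabla\mathcal R_1(x)\|^2\le v^2$ for all $x$.

Let $\mathcal C(\Delta,v)$ be the set of pairs $(\mathcal F,p)$, in any dimension, that satisfy both assumptions.

**Proposition 3.1.** *There are absolute constants $C>0$ and $\varepsilon_0\in(0,1/1600]$ such that the following holds with*

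$$\Gamma(\varepsilon)=\exp\big(C\sqrt{\log(1/\varepsilon)}\big).$$

*Let $0<\varepsilon\le\varepsilon_0$ and $\Gamma(\varepsilon)\varepsilon\le\Delta\le1$. There exist a dimension $d\le1/\varepsilon$, a data-fidelity $\mathcal F(x)=\frac12\|Ax-y\|^2$ with $A$ diagonal and invertible, an isotropic Gaussian density $\pi$, and a random prior $p$ such that:*

1. *Almost surely, $p$ is $C^\infty$, $\;0.99\,\pi\le p\le1.01\,\pi$, and $(\mathcal F,p)\in\mathcal C(\Delta,1)$.*
2. *Every algorithm with at most $\Delta/(\Gamma(\varepsilon)\varepsilon^3)$ calls outputs an $\varepsilon$-stationary point with probability at most $2\sqrt\varepsilon$.*

The probability is over the prior and the seed. In particular, every such algorithm fails with probability at least $1-2\sqrt\varepsilon$ on some fixed prior. Since $\Gamma(\varepsilon)=\varepsilon^{-o(1)}$, the choice $\Delta=1$ gives the bound $\varepsilon^{-3+o(1)}$.

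### 3.2 Larger variance and a matching algorithm

Products of independent hard instances give the dependence on $v$.

**Proposition 3.2.** *Let $v\ge1$, $\;0<\varepsilon\le\varepsilon_0v/3$ and $\Gamma'=27\,\Gamma(\varepsilon/v)$. Assume that $\Gamma'v\varepsilon\le\Delta\le v^2$. For every algorithm with at most $\Delta v/(\Gamma'\varepsilon^3)$ calls, there is an instance in $\mathcal C(\Delta,v)$, with quadratic $\mathcal F$, on which its output is $\varepsilon$-stationary with probability at most $1/10$.*

The matching upper bound is SPIDER (Fang et al., 2018) applied to the estimator $G(x+Z)$. We include it for completeness and claim no novelty for it.

**Algorithm 1** (SPIDER for the SNORE objective)

1. Set $x_0=0$, $\;\delta=\varepsilon/50$, $\;B=\lceil v/\delta\rceil$ and $K=\lceil\Delta/\delta^2\rceil$.
2. For $j=0,\dots,K-1$:
   - If $B$ divides $j$, let $\hat G_j$ be the mean of $G(x_j+Z)$ over $B^2$ fresh draws of $Z$.
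   - Otherwise, let $\hat G_j-\hat G_{j-1}$ be the mean of $G(x_j+Z)-G(x_{j-1}+Z)$ over $B$ fresh draws.
   - Obtain $x_{j+1}$ by moving a distance $\delta$ along $-(\nabla\mathcal F(x_j)+\hat G_j)$. Do not move if this vector is zero.
3. Output a uniformly chosen point among $x_0,\dots,x_{K-1}$.

**Proposition 3.3.** *Under Assumptions 3.1–3.2, for $\Delta>0$ and $0<\varepsilon\le v$, Algorithm 1 makes $O(v^2\varepsilon^{-2}+\Delta v\varepsilon^{-3})$ calls. Its output is $\varepsilon$-stationary with probability at least $9/10$.*

In the range of Proposition 3.2, the second term dominates. The two bounds then agree up to a factor $(v/\varepsilon)^{o(1)}$, although Algorithm 1 uses a single noise level.

### 3.3 Comparison with RED

**Proposition 3.4.** *On the instances of Proposition 3.1, RED with step-size $1/2$, started at $0$, finds a point with $\|\nabla(\mathcal F+\mathcal P_1)\|\le\varepsilon$ within $\lceil4/\varepsilon^2\rceil$ calls.*

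Thus replacing $\mathcal P_1$ by its smoothed version $\mathcal R_1$ can multiply the cost of stationarity by $\varepsilon^{-1+o(1)}$, whatever optimizer is used.

## 4 Hard Instances

The prior hides $T\approx\Delta/\varepsilon$ binary keys, and every $\varepsilon$-stationary point reveals the last one. The keys modulate the amplitude of a fixed zero-mean texture, which $\mathcal R_1$ detects through the quadratic term of the logarithm. Random textures cover this modulation. As a result, the keys must be learned in order, at a cost of about $\varepsilon^{-2}$ calls each.

**Parameters.** Let $k$ be the smallest positive even integer with $3^{k^2}\ge\varepsilon^{-30}$. Set

$$m=3^k,\qquad n=\lceil20\log_2(1/\varepsilon)\rceil,\qquad\ell=3n^2,\qquad\kappa=10^{-9}n^{-2},$$

$$a=m^{-3},\qquad\lambda=m^7\varepsilon,\qquad\eta=\lambda a^2=m\varepsilon,\qquad T=\Big\lfloor\frac{\Delta}{m^8\varepsilon}\Big\rfloor,\qquad N_0=\Big\lfloor\frac1{m^{18}\varepsilon^2}\Big\rfloor.$$

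Throughout the construction, $\varepsilon$ is below a small absolute constant, and $O(\cdot)$ hides absolute constants. Since $\log m$ is of order $\sqrt{\log(1/\varepsilon)}$, fixed powers of $n$ and $k$ are $o(m)$, and fixed powers of $m$ are $o(1/\varepsilon)$.

We choose $C$ so that $\Gamma(\varepsilon)\ge m^{27}$. Then

$$T\ge4,\qquad\lambda T\le1/m,\qquad m^k\ge\varepsilon^{-30},\qquad TN_0\ge\frac{\Delta}{\Gamma(\varepsilon)\varepsilon^3}.\tag{2}$$

We split the image as $x=(u,w)$. The part $u=(t,z_1,\dots,z_T)$ consists of a clock $t\in\mathbb R$ and blocks $z_r\in\mathbb R^n$. The texture variable is $w=(w_1,\dots,w_k)\in(\mathbb R^m)^k$. Hence $d=1+nT+km\le1/\varepsilon$. We write $\mathsf Hf=\mathbb Ef(\cdot+Z)$.

### 4.1 A chain of keys

Let $\Phi$ be the standard Gaussian distribution function. For $r\in\mathbb Z$ and $c\in\{\pm1\}^n$, define

$$\Theta_r(t)=\int_{r-1}^r\Phi(t-t')\,dt',\qquad\chi_r(t)=\Theta_r'(t)=\Phi(t-r+1)-\Phi(t-r),\qquad g(z;c)=\prod_{j=1}^n\Phi(c_jz_j).$$

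Given keys $b=(b_1,\dots,b_T)\in(\{\pm1\}^n)^T$, write

$$g_r=g(z_r;b_r),\qquad f_r=\frac1n\sum_{j=1}^n\Phi(b_{r,j}z_{r,j}).$$

By convention, $g_r=1$ for $r\le0$ and $g_{T+1}=0$. Let $S_\circ=\sum_{r=1-2T}^0\Theta_r$ and

$$S_b(u)=S_\circ+\frac1{100}\sum_{r=1}^T\chi_rg_{r-1}f_r+\sum_{r=1}^T(1+\Theta_r)g_r+\sum_{r=2}^Tg_rf_{r-1},\tag{3}$$

$$Q(u)=\frac{(t+T)^2}{8T}+\frac\kappa2\sum_{r=1}^T\|z_r\|^2.$$

The first sum in (3) *guides* the block selected by the clock. The second *rewards* correct blocks and advances the clock. The third *repairs* the predecessor of a correct block.

**Lemma 4.1.** *If $\|\nabla(Q-S_b)(u)\|_\infty\le\kappa$, then $\operatorname{sign}(z_T)=b_T$.*

Each term of (3) is a product over distinct coordinates. Each factor is an affine combination or an integral of functions $\Phi(\pm u_i-t')$. For a linear combination $f$ of such products and $j\in\{0,1,2\}$, define $f^{[j]}$ by the substitution

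$$\Phi(\pm u_i-t')\ \longmapsto\ \Phi\big((\pm u_i-t'\ell)/\ell_j\big),\qquad\ell_j=\sqrt{\ell^2-2+j}.$$

Then

$$\mathsf Hf^{[0]}=f^{[1]},\qquad\mathsf Hf^{[1]}=f^{[2]}=f(\cdot/\ell).$$

The relations $\sum_cg(z;c)=1$, $\;\sum_r\chi_r\le1$ and $0\le S_b\le6T$ remain true after the substitution. By unimodality, the sum of $\Phi'$ over a grid of spacing at least 1 is at most $1+\Phi'(0)\le3/2$. It follows that every partial derivative of $S_b^{[1]}$ is $O(1/\ell)$.

### 4.2 A texture that low-rank queries barely see

Let $\mathbb T=(\mathbb R^m)^{\otimes k}$ with its Euclidean norm. With the sine applied entrywise, define

$$\tilde V(w)=\bigotimes_{j=1}^k\frac{c_0\sin(w_j)}{\sqrt m},\qquad c_0=\sqrt{\frac{2e}{1-e^{-2}}}<3,\qquad V=\mathsf H\tilde V=e^{-k/2}\tilde V.$$

These maps are even because $k$ is even. A scalar standard Gaussian $Z_0$ satisfies $\mathbb E\sin^2Z_0=(1-e^{-2})/2$. Therefore

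$$\|\tilde V(w)\|\le m,\qquad\mathbb EV(Z)=0,\qquad\mathbb E\langle Y,V(Z)\rangle^2=m^{-k}\|Y\|^2\quad(Y\in\mathbb T).\tag{4}$$

A tensor has rank at most $\rho$ if it is a sum of $\rho$ tensor products of vectors. Let $\|Y\|_{(\rho)}$ be the supremum of $|\langle Y,Y'\rangle|$ over unit tensors $Y'$ of rank at most $\rho$.

**Lemma 4.2.** *A standard Gaussian tensor $Y$ satisfies $\mathbb P(\|Y\|_{(\rho)}>m\sqrt\rho/2)\le e^{-\rho m^2/32}$ for every integer $\rho\ge1$. Consequently, there exists $\Omega\in\mathbb T$ such that*

$$\|\Omega\|^2=m^k\qquad\text{and}\qquad\|\Omega\|_{(\rho)}\le m\sqrt\rho\quad\text{for all }\rho\ge1.\tag{5}$$

We fix such an $\Omega$. The algorithm may know it.

### 4.3 Features of constant norm

We list the terms that may appear in (3), for all $c\in\{\pm1\}^n$, all $j\le n$ and both signs.

| Type | Feature | Range |
|---|---|---|
| guide | $n^{-1}\chi_r(t)\,g(z_{r-1};c)\,\Phi(\pm z_{r,j})$ | $1\le r\le T$ |
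| reward | $\varepsilon^2(1+\Theta_r(t))\,g(z_r;c)$ | $1\le r\le T$ |
| repair | $\varepsilon^2n^{-1}g(z_r;c)\,\Phi(\pm z_{r-1,j})$ | $2\le r\le T$ |

For guides with $r=1$, the factor $g$ and the index $c$ are omitted.

Let $\tilde\phi_i$, for $i\ge1$, be the $[0]$-versions of these features. They are nonnegative. The guides sum to at most 1, and the other features sum to at most $3\varepsilon^2T\le\varepsilon$.

We add one more function $\tilde\phi_0$ and call $I$ the full index set. Then $|I|\le1+(4n+1)2^nT\le\varepsilon^{-21}$. Put $\tilde\phi=(\tilde\phi_i)_{i\in I}$ and $\phi=\mathsf H\tilde\phi$.

**Lemma 4.3.** *There is a $C^\infty$ function $\tilde\phi_0$, independent of $b$, with $|\tilde\phi_0|\le60$ and such that $\|\phi(u)\|=50+O(\varepsilon^2)$ uniformly in $u$.*

This makes the variance of the random textures nearly independent of $u$, so that they create no spurious stationary points.

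By construction,

$$S_b^{[0]}=S_\circ^{[0]}+\langle h,\tilde\phi\rangle,\qquad h=\sum_{r=1}^{T+1}h_r,\qquad h_r=h_r'+h_r''\in\mathbb R^I.\tag{6}$$

The vector $h_r'$ represents the guide term of index $r$. It has $n$ nonzero entries, equal to $1/100$. The vector $h_r''$ represents the reward and repair terms of index $r-1$. It has at most $n+1$ nonzero entries, equal to $\varepsilon^{-2}$. We set $h_1''=h_{T+1}'=0$.

Let $I_{r,c}$ be the set of features that contain the factor $g(z_r;c)$. These sets are pairwise disjoint. We will use three facts:

- **(H1)** $h_r$ depends only on $b_1,\dots,b_r$, and $h_r''$ depends only on $b_1,\dots,b_{r-1}$.
- **(H2)** $\|h_r'\|^2\le n$ and $\|h_r\|^2\le3n\varepsilon^{-4}$.
- **(H3)** For $1\le r\le T$, the vector $h_{r+1}$ is supported in $I_{r,b_r}$.

### 4.4 The inverse problem

Draw $b$ uniformly. Independently, draw a family $W=(W_i)_{i\in I}$ of independent standard Gaussian tensors. Set

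$$\tilde q(u,w)=1+a\Big\langle\sum_{i\in I}\tilde\phi_i(u)W_i+\big(1-\lambda S_b^{[0]}(u)\big)\Omega,\ \tilde V(w)\Big\rangle.\tag{7}$$

Let $\gamma=\varepsilon^5$ and $\theta=\sqrt{1-\gamma}$, and let $\pi$ be the density of $\mathcal N(0,(\gamma^{-1}-1)\mathrm{Id})$. The instance is

$$p(x)\propto\pi(x)\,\tilde q(x/\theta),\qquad\mathcal F(u,w)=\eta\,Q(u/\ell)+\tfrac12\|w\|^2.\tag{8}$$

**Lemma 4.4.** *There is an event $\mathcal G$, depending only on $W$ and of probability at least $1/2$, on which the following holds for every $b$.*

1. *The density $p$ is $C^\infty$, $\;0.99\,\pi\le p\le1.01\,\pi$, and $(\mathcal F,p)\in\mathcal C(\Delta,1)$.*
2. *Every $\varepsilon$-stationary point satisfies $\operatorname{sign}(z_T)=b_T$.*
3. *$(\mathcal F+\mathcal P_1)(0)-\inf(\mathcal F+\mathcal P_1)\le1$.*

**Lemma 4.5.** *For every algorithm with $TN_0$ calls, the block $\hat z_T$ of its output satisfies*

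$$\mathbb P\big(\mathcal G\cap\{\operatorname{sign}(\hat z_T)=b_T\}\big)\le\sqrt\varepsilon.$$

## 5 Conclusion

On the class $\mathcal C(1,1)$, the worst-case number of exact denoiser calls needed for $\varepsilon$-stationarity of the SNORE objective is $\varepsilon^{-3+o(1)}$. This answers the question of Renaud et al. (2024a) in the worst-case sense. The $\varepsilon^{-4}$ guarantee of stochastic gradient descent can be lowered to $\varepsilon^{-3}$, and no optimizer or annealing schedule achieves a smaller exponent. We leave open whether the factor $\Gamma$ can be removed, as well as the cases $v<1$ and $\Delta>v^2$.

## 6 Impact Statement

This work is theoretical and contains no experiments. Its priors are artificial, and its constants make the bound informative only for extremely small $\varepsilon$. It limits what general convergence theorems can promise. It does not predict running times on natural images.

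# Supplementary Material

Appendix A proves the lemmas of Section 4, Appendix B proves the propositions of Section 3, and Appendix C comments on the assumptions. We use three classical results. The first two can be found in Boucheron et al. (2013).

- **Gaussian concentration.** If $f$ is $L$-Lipschitz, then $\mathbb P(f(Z)>\mathbb Ef(Z)+t)\le e^{-t^2/(2L^2)}$ for $t>0$.
- **Dudley's inequality.** If a subset $K$ of the unit sphere has packing numbers $M(\varrho)$, then $\mathbb E\sup_{Y\in K}\langle Z,Y\rangle=O\big(\int_0^2\sqrt{\log M(\varrho)}\,d\varrho\big)$.
- **Warren's theorem (1968).** If $L\ge P$, then $L$ real polynomials of degree at most $k$ in $P$ variables realize at most $(4ekL/P)^P$ sign vectors in $\{\pm1\}^L$.

## A Proofs of Section 4

### A.1 Proof of Lemma 4.1

**The blocks.** Fix $1\le r\le T$ and $j\le n$, and let $\xi=b_{r,j}z_{r,j}$. Every term of $S_b$ is nondecreasing in $\xi$. Moreover $\partial_\xi g_r\ge g_r\Phi'(\xi)$ and $\partial_\xi f_r=\Phi'(\xi)/n$. The hypothesis therefore gives

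$$\kappa(\xi+1)\ge\partial_\xi S_b\ge\frac{\Phi'(\xi)}{100n}M_r,\qquad M_r=\max(g_r,\ g_{r+1},\ \chi_rg_{r-1}).$$

Suppose that $M_r\ge10^{-4}$. Then $\Phi'(\xi)\le10^{-3}(\xi+1)/n$, which forces $\xi>1$. Hence $1-\Phi(\xi)\le\Phi'(\xi)/\xi\le0.002/n$. This holds for every $j$, so

$$M_r\ge10^{-4}\ \Longrightarrow\ g_r\ge0.99.\tag{9}$$

By (9), each $g_r$ is either below $10^{-4}$ or at least $0.99$. Also, $g_{r+1}\ge0.99$ implies $g_r\ge0.99$. So there is $r^*\in\{0,\dots,T\}$ such that $|g_r-\mathbf 1_{r\le r^*}|\le0.01$ for all $r\le T$.

**The clock.** We have

$$\partial_tS_b=\sum_{r=1-2T}^T\chi_rg_r+\frac1{100}\sum_{r=1}^T\chi_r'g_{r-1}f_r.$$

Since $\sum_r\chi_r\le1$ and $\sum_r|\chi_r'|\le3$, the hypothesis implies

$$\Big|\frac{t+T}{4T}-\big[\Phi(t+2T)-\Phi(t-r^*)\big]\Big|\le0.05.$$

This excludes three ranges of $t$:

- If $t\le-3T/2$, the fraction is at most $-1/8$ and the bracket is nonnegative.
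- If $-3T/2\le t\le r^*-2$, the fraction is at most $1/2$ and the bracket is at least $\Phi(2)-\Phi(-2)>0.9$.
- If $t\ge r^*+2$, the fraction is at least $1/4$ and the bracket is at most $\Phi(-2)<0.03$.

Thus $|t-r^*|<2$, and $\chi_{r^*+1}(t)\ge\Phi(-2)-\Phi(-3)>0.02$. If $r^*<T$, then (9) gives $g_{r^*+1}\ge0.99$, a contradiction. So $g_T\ge0.99$. Every factor of $g_T$ then exceeds $1/2$, which means that $\operatorname{sign}(z_T)=b_T$. ∎

### A.2 Proof of Lemma 4.2

Covering bounds for low-rank tensors are known (Zhang and Kileel, 2023). We derive the one we need from Warren's theorem.

Let $0<\varrho\le2$, and take $M\ge2$ unit tensors of rank at most $\rho$ with pairwise distances at least $\varrho$. A standard Gaussian linear form gives opposite signs to a given pair with probability equal to their angle divided by a flat angle. This probability is at least $\varrho/4$.

Let $P=\rho mk$ and $L=P+\lceil(8/\varrho)\log M\rceil$. Since $\binom M2e^{-L\varrho/4}<1$, there exist $L$ linear forms that give the $M$ tensors distinct sign vectors in $\{\pm1\}^L$. Tensors of rank at most $\rho$ are parametrized by polynomials of degree $k$ in $P$ variables. Hence $M\le(4ekL/P)^P$.

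Put $\xi=(\log M)/P$. Then $L/P\le2+8\xi/\varrho\le16e^{\xi/2}/\varrho$. Therefore $e^{\xi/2}\le64ek/\varrho$, that is,

$$\log M\le2\rho mk\log(64ek/\varrho).$$

Dudley's inequality gives $\mathbb E\|Y\|_{(\rho)}=O(\sqrt{\rho mk\log k})\le m\sqrt\rho/4$. The tail bound follows because $\|\cdot\|_{(\rho)}$ is 1-Lipschitz.

By a union bound, some $Y$ satisfies both $\|Y\|\ge m^{k/2}/2$ and $\|Y\|_{(\rho)}\le m\sqrt\rho/2$ for all $\rho$. Take $\Omega=m^{k/2}Y/\|Y\|$. ∎

### A.3 Proof of Lemma 4.3

We truncate the classical inversion of $\mathsf H$ by imaginary Gaussian noise (see Stefanski, 1989).

The guide features $\phi_i$ are entire. Consider the complex strip $\mathcal U=\{u:\|\operatorname{Im}u\|_\infty<2n\}$. On $\mathcal U$, every argument of $\Phi$ has imaginary part at most $2n/\ell_1\le1/n$ in absolute value. For real $\xi,\beta$ with $|\beta|\le1/n$,

$$|\Phi(\xi+\mathrm i\beta)-\Phi(\xi)|\le|\beta|e^{\beta^2/2}\Phi'(\xi)\le\frac2n\Phi'(\xi)\le\frac1n.$$

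Hence $|\Phi(\cdot)|+|\Phi(-\,\cdot)|\le1+2/n$ at these arguments. It follows that, on $\mathcal U$,

$$\sum_c|g^{[1]}(\cdot\,;c)|\le e^2,\qquad\sum_r|\chi_r^{[1]}|\le1+\frac6n,\qquad\sum_{\text{guides}}|\phi_i|\le4e^2<30.$$

The function $\zeta=(50^2-\sum_{\text{guides}}\phi_i^2)^{1/2}$ is therefore holomorphic on $\mathcal U$, bounded by 60, and real at real points. Define

$$\tilde\phi_0(u)=\mathbb E\big[\zeta(u+\mathrm iZ)\,\mathbf 1_{\|Z\|_\infty\le n}\big].$$

This function is smooth and bounded by 60. It is real by the symmetry $Z\mapsto-Z$.

Let $E$ be the event that every coordinate of $Z'+\mathrm iZ$ has modulus at most $n$. Then $E$ implies $\|Z\|_\infty\le n$, and $\mathbb P(E^c)\le de^{-n^2/2}$. The mean value property in each coordinate gives

$$\mathbb E[\zeta(u+Z'+\mathrm iZ)\mathbf 1_E]=\zeta(u)\,\mathbb P(E).$$

Thus $|\phi_0-\zeta|\le120\,de^{-n^2/2}\le\varepsilon^2$. The reward and repair features contribute at most $\varepsilon^2$ to $\|\phi\|^2$. So $\|\phi\|^2=50^2+O(\varepsilon^2)$. ∎

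### A.4 Proof of Lemma 4.4

**Step 1: the event $\mathcal G$.** We show that the random textures average out uniformly, in the spirit of Diaconis and Freedman (1984).

Let $\Lambda(t)=\log(1+t)$ on $[-\frac12,\frac12]$, extended by constants to a 2-Lipschitz function on $\mathbb R$. For $\xi\in\mathbb R^I$ with $\|\xi\|\le100$ and $\beta\in[0,1]$, set

$$L_W(\xi,\beta)=\mathbb E_Z\,\Lambda\Big(a\Big\langle\sum_i\xi_iW_i+\beta\Omega,\ V(Z)\Big\rangle\Big).$$

Let $\omega=\langle\Omega,V(Z)\rangle$, and let $Z_0$ be an independent scalar standard Gaussian. Then

$$\mathbb E_WL_W(\xi,\beta)=\Xi(\|\xi\|,\beta),\qquad\Xi(\varrho,\beta)=\mathbb E\,\Lambda\big(a\varrho\|V(Z)\|Z_0+a\beta\omega\big).$$

By (4), the map $Y\mapsto\mathbb E\Lambda(a\langle Y,V(Z)\rangle)$ is $2am^{-k/2}$-Lipschitz. This has two consequences.

First, $L_W(\xi,\beta)$ is $m^{-k/2}$-Lipschitz in $W$. By (2), it deviates from its mean by more than $\varepsilon^2$ with probability at most $2\exp(-\varepsilon^{-26}/2)$.

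Second, when $\|W\|^2\le2|I|m^k$, the function $L_W$ is $\varepsilon^{-11}$-Lipschitz in $(\xi,\beta)$. This condition holds with probability $1-o(1)$. The mean of $L_W$ is also $\varepsilon^{-11}$-Lipschitz.

The parameter set has an $\varepsilon^{13}$-net with at most $\exp(\varepsilon^{-22})$ points. A union bound shows that, with probability $1-o(1)$,

$$\sup_{\xi,\beta}|L_W(\xi,\beta)-\Xi(\|\xi\|,\beta)|\le3\varepsilon^2.\tag{10}$$

Let $\mathcal G$ be the event that (10) holds and that $\|W_i\|_{(1)}\le m$ for all $i$. By Lemma 4.2, the second condition fails with probability at most $|I|e^{-m^2/32}=o(1)$. So $\mathbb P(\mathcal G)\ge1/2$. We work on $\mathcal G$ for the rest of the proof.

**Step 2: regularity.** The tensor $\tilde V(w)$ has rank at most one and norm at most $m$. Also $\sum_i|\tilde\phi_i|\le62$, and $1-\lambda S_b^{[j]}\in[1-6/m,1]$ for each $j$. Hence

$$\|\tilde q-1\|_\infty\le63\,am^2=63/m.$$

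So $p$ is a smooth density between $0.99\,\pi$ and $1.01\,\pi$.

Let $q=\mathsf H\tilde q$. It is given by (7) with $\phi,S_b^{[1]},V$ in place of $\tilde\phi,S_b^{[0]},\tilde V$. Put $\psi=\log q$. For bounded $f$, we have $\|\nabla\mathsf Hf\|\le\|f\|_\infty$ and $\|\nabla^2\mathsf Hf\|_{\rm op}\le2\|f\|_\infty$. Applied to $\tilde q-1$, these bounds give

$$|\psi|+\|\nabla\psi\|+\|\nabla^2\psi\|_{\rm op}=O(1/m).\tag{11}$$

If $X\sim\pi$, the law of $X/\theta$ given $X+Z=x$ is $\mathcal N(\theta x,\mathrm{Id})$. Therefore

$$\mathcal P_1(x)=\text{const}+\frac\gamma2\|x\|^2-\psi(\theta x),\qquad G(x)=\gamma x-\theta\nabla\psi(\theta x).\tag{12}$$

So $G$ is 1-Lipschitz, and the variance of $G(x+Z)$ is at most $2\gamma^2d+O(m^{-2})\le1$.

The Hessian of $\mathcal F$ is diagonal with entries in $[\varepsilon^2,1]$. Moreover $\mathcal F\ge0$, $\;\mathcal F(0)=\eta T/8$ and $\|\nabla\mathcal F(0)\|\le1$. The initial gap of $\mathcal F+\mathcal P_1$ is thus at most $\eta T/8+2\|\psi\|_\infty\le1$. This proves claim 3.

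**Step 3: the chain appears in $\mathcal R_1$.** By (4) and (5),

$$\mathbb E\omega=0,\qquad\mathbb E\omega^2=1,\qquad|\omega|\le m^2,\qquad\mathbb E\|V(Z)\|^2=1.$$

In particular, $\Xi$ is 1-Lipschitz in $\varrho$. Lemma 4.3 and (10) then give, uniformly in $u$,

$$\bar\psi(u):=\mathbb E\,\psi(u,Z)=\Xi\big(50,\ 1-\lambda S_b^{[1]}(u)\big)+O(\varepsilon^2).\tag{13}$$

Let $X_\beta=50a\|V(Z)\|Z_0+a\beta\omega$. Given $Z$, this variable almost surely has a density. So $\Xi(50,\cdot)$ is $C^1$, with derivative $a\,\mathbb E[\omega\Lambda'(X_\beta)]$. Since $|\Lambda'(t)-1+t|\le6t^2$ almost everywhere,

$$\partial_\beta\Xi(50,\beta)=a\,\mathbb E\omega-a\,\mathbb E[\omega X_\beta]+O(am^2\,\mathbb EX_\beta^2)=-a^2\beta+O(a^3m^2).$$

For $\beta\in[1-6/m,1]$, this derivative is $-a^2(1+O(1/m))$. Since $\lambda a^2=\eta$, we obtain

$$\sup\bar\psi-\inf\bar\psi\le7\eta T.\tag{14}$$

Now apply $\partial_i\mathsf H$ to (13). The error term remains $O(\varepsilon^2)$. The main term is

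$$\eta\,\mathsf H\big[(1+O(1/m))\,\partial_iS_b^{[1]}\big].$$

Since $\partial_iS_b^{[1]}=O(1/\ell)$ and $\eta/m=\varepsilon$, this yields

$$\partial_i\mathsf H\bar\psi(u)=\frac\eta\ell(\partial_iS_b)(u/\ell)+O(\varepsilon).\tag{15}$$

**Step 4: the initial gap.** By (11) and (12), $\mathcal J(u,\cdot)$ is $\frac12$-strongly convex. It is also even, so its minimizer is $w=0$.

Replacing $\theta Z'$ by $Z'$ in $\mathbb E\psi(\theta(u+Z),\theta Z')$ changes this quantity by at most $\gamma\sqrt d$. With (14), we get

$$\mathcal J(0)-\inf\mathcal J\le\eta T/8+7\eta T+2\gamma\sqrt d\le8\eta T\le\Delta.$$

This completes claim 1.

**Step 5: stationary points.** Let $x=(u,w)$ be $\varepsilon$-stationary. By (11) and (12), $\|\nabla\mathcal F(x)+\gamma x\|\le1$, and hence $\|x\|\le2\varepsilon^{-2}$. Strong convexity in $w$ gives $\|w\|\le2\varepsilon$. As $\nabla\mathcal J$ is 2-Lipschitz, $\|\nabla\mathcal J(u,0)\|\le5\varepsilon$.

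Using (11) and (12) again,

$$\|\nabla_u\mathcal R_1(u,0)+\nabla\mathsf H\bar\psi(u)\|=O\big(\gamma(1+\|u\|+\sqrt d)\big)=O(\varepsilon^3).$$

Together with (8) and (15), this gives

$$\|\nabla(Q-S_b)(u/\ell)\|_\infty=O(\varepsilon\ell/\eta)=O(\ell/m)\le\kappa.$$

Lemma 4.1 proves claim 2. ∎

### A.5 Proof of Lemma 4.5

By conditioning on the seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $TN_0$ calls. We divide them into $T$ consecutive *phases* of $N_0$ calls.

**Step 1: calls are linear measurements.** Let

$$\mathbf X=W-\lambda h\otimes\Omega\in\mathbb R^I\otimes\mathbb T.$$

By (6) and (7), $\tilde q(u,w)$ is a known function plus $a\langle\mathbf X,\tilde\phi(u)\otimes\tilde V(w)\rangle$.

Let $\pi_{x,s}$ be the posterior law for the prior $\pi$, at input $x$ and noise level $s$. It is a product measure, and

$$D_s(x)=\frac{\int x'\,\tilde q(x'/\theta)\,\pi_{x,s}(dx')}{\int\tilde q(x'/\theta)\,\pi_{x,s}(dx')}.\tag{16}$$

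Outside $\mathcal G$, we define the answer by the same formula, and as $0$ if the denominator vanishes. It then suffices to bound the probability of guessing $b_T$ without conditioning on $\mathcal G$.

Since $\pi_{x,s}$ is a product measure, each of the $d+1$ integrals in (16) is a known number plus $\langle\mathbf X,\xi\otimes Y\rangle$. Here $\xi\in\mathbb R^I$ and $Y\in\mathbb T$ depend only on $(x,s)$, and $Y$ has rank at most one. The denominator and all $u$-coordinates of the numerator share the same $Y$. So one call involves at most $km+1$ different tensors $Y$.

We reveal all these linear forms to the algorithm. It reads $\langle\mathbf X,\xi_l\otimes Y_l\rangle$ for $l=1,\dots,L$, where $L=TN_0(d+1)\le\varepsilon^{-4}$.

**Step 2: orthogonalization.** As is usual for Gaussian query problems (see Simchowitz et al., 2018), let $(U_l)$ be the Gram–Schmidt orthonormalization of $(\xi_l\otimes Y_l)$. We set $U_l=0$ when the $l$-th tensor lies in the span of the earlier ones.

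Put $o_l=\langle\mathbf X,U_l\rangle$. When $U_l=0$, let $o_l$ instead be an independent standard Gaussian, which the algorithm ignores. Then $\xi_l$, $Y_l$ and $U_l$ are functions of $o_1,\dots,o_{l-1}$, and the output is a function of $o=(o_l)$.

By induction, given $b$ and $o_1,\dots,o_{l-1}$, the component of $W$ orthogonal to $U_1,\dots,U_{l-1}$ is still standard Gaussian on that subspace. So, under the true law $\mathbb P$ of $(b,o)$,

$$o_l\mid b,o_1,\dots,o_{l-1}\ \sim\ \mathcal N\big(-\lambda\langle U_l,h\otimes\Omega\rangle,\,1\big).$$

**Step 3: a deterministic inequality.** Fix any transcript and integers $0\le r'<r\le T$. Let $\xi\in\mathbb R^I$ be orthogonal to all the $\xi_l$ of the first $r'$ phases. We claim that

$$\lambda^2\sum_{l\text{ in phases }1,\dots,r}\langle U_l,\xi\otimes\Omega\rangle^2\le\frac{r-r'}{3n}\|\xi\|^2.\tag{17}$$

The sum is the maximum of $\langle M,\xi\otimes\Omega\rangle^2$ over tensors $M=\sum_l\beta_l\,\xi_l\otimes Y_l$ of norm at most 1, where $l$ runs over the first $r$ phases. We have $\langle M,\xi\otimes\Omega\rangle=\langle M_\xi,\Omega\rangle$, where

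$$M_\xi=\sum_l\beta_l\langle\xi_l,\xi\rangle Y_l$$

is the contraction of $M$ with $\xi$. Its norm is at most $\|\xi\|$. The first $r'$ phases do not contribute to it, so its rank is at most $(r-r')N_0(km+1)$. The claim now follows from (5) and

$$\lambda^2m^2N_0(km+1)\le\frac{km+1}{m^2}\le\frac1{3n}.$$

**Step 4: an ideal experiment.** For $1\le r\le T+1$, let $\Pi_r$ be the orthogonal projector of $\mathbb R^I$ onto the span of the $\xi_l$ from phases $1,\dots,r-1$. In particular, $\Pi_1=0$.

We define a second law $\mathbb Q$ of $(b,o)$. The keys are uniform and, for $l$ in phase $r$,

$$o_l\mid b,o_1,\dots,o_{l-1}\ \sim\ \mathcal N\Big(-\lambda\sum_{j\le r}\big\langle U_l,(h_j-\Pi_jh_j)\otimes\Omega\big\rangle,\,1\Big).\tag{18}$$

The mean depends only on $b$ and the past, so $\mathbb Q$ is well defined.

For $j>r$, the tensor $U_l$ lies in $\operatorname{range}(\Pi_j)\otimes\mathbb T$, so it is orthogonal to $(h_j-\Pi_jh_j)\otimes\Omega$. The sum in (18) is therefore unchanged if it runs over all $j\le T+1$. Consequently, on every transcript, the conditional means under $\mathbb Q$ and $\mathbb P$ differ by

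$$\lambda\langle U_l,\bar h\otimes\Omega\rangle,\qquad\bar h=\sum_{r=1}^T\Pi_{r+1}h_{r+1}.$$

We apply the chain rule for relative entropy, and then (17) with $(r',r)=(0,T)$ on each transcript. This gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac T{6n}\mathbb E_{\mathbb Q}\|\bar h\|^2\le\frac{T^2}{6n}\sum_{r=1}^T\mathbb E_{\mathbb Q}\|\Pi_{r+1}h_{r+1}\|^2.\tag{19}$$

**Step 5: phase $r$ does not reveal $b_r$.** Fix $r\le T$, and consider only $b$ and the first $r$ phases. Define $\mathbb Q_r$ like $\mathbb Q$, but with $h_r$ replaced by $h_r''$. By (H1), under $\mathbb Q_r$ the key $b_r$ is uniform and independent of the observations.

The conditional means under $\mathbb Q$ and $\mathbb Q_r$ differ only in phase $r$, by

$$\tau_l=-\lambda\langle U_l,(h_r'-\Pi_rh_r')\otimes\Omega\rangle.$$

By (H2) and (17) with $r'=r-1$, we have $\sum_l\tau_l^2\le1$ on every transcript.

Let $\bar o_l$ be $o_l$ minus its conditional mean under $\mathbb Q_r$. Then

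$$\Big(\frac{d\mathbb Q}{d\mathbb Q_r}\Big)^2=\exp\Big(\sum_l(2\tau_l\bar o_l-2\tau_l^2)\Big)\exp\Big(\sum_l\tau_l^2\Big).$$

The first factor has mean 1 under $\mathbb Q_r$, and the second is at most $e$. By Cauchy–Schwarz, every $[0,1]$-valued function $f$ of $b$ and the first $r$ phases satisfies

$$\mathbb E_{\mathbb Q}f\le2\sqrt{\mathbb E_{\mathbb Q_r}f}.\tag{20}$$

**Step 6: the two experiments are close.** Let $E_{r,c}$ be the coordinate projector onto $I_{r,c}$. These sets are disjoint, so

$$\sum_c\|\Pi_{r+1}E_{r,c}\|_{\rm op}^2\le\sum_c\operatorname{tr}(\Pi_{r+1}E_{r,c})\le\operatorname{rank}\Pi_{r+1}\le\varepsilon^{-4}.$$

Take $f=\|\Pi_{r+1}E_{r,b_r}\|_{\rm op}^2\in[0,1]$. Independence gives $\mathbb E_{\mathbb Q_r}f\le2^{-n}\varepsilon^{-4}\le\varepsilon^{16}$. By (20), $\mathbb E_{\mathbb Q}f\le2\varepsilon^8$. Facts (H2) and (H3) then yield

$$\mathbb E_{\mathbb Q}\|\Pi_{r+1}h_{r+1}\|^2\le3n\varepsilon^{-4}\cdot2\varepsilon^8=6n\varepsilon^4.$$

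Substituting in (19), we get $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le T^3\varepsilon^4\le\varepsilon$.

Finally, apply (20) with $r=T$ to the indicator of $\{\operatorname{sign}(\hat z_T)=b_T\}$. This event has $\mathbb Q$-probability at most $2\cdot2^{-n/2}\le2\varepsilon^{10}$. By Pinsker's inequality, its $\mathbb P$-probability is at most $2\varepsilon^{10}+\sqrt{\varepsilon/2}\le\sqrt\varepsilon$. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 3.1

Take the instance (8), with $W$ conditioned on $\mathcal G$. The function $\mathcal F$ has the stated form and does not depend on $(b,W)$. Claim 1 is Lemma 4.4(1).

By Lemmas 4.4(2) and 4.5, an algorithm with $TN_0$ calls succeeds with probability at most $\sqrt\varepsilon/\mathbb P(\mathcal G)\le2\sqrt\varepsilon$. Claim 2 follows from (2). ∎

### B.2 Proof of Proposition 3.2

Let $M=\lfloor v^2\rfloor$, $\;\varepsilon'=2\varepsilon/\sqrt M$ and $\Delta'=\Delta/v^2$. Then $2\varepsilon/v\le\varepsilon'\le3\varepsilon/v\le\varepsilon_0$, and

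$$\Gamma(\varepsilon')\varepsilon'\le\Delta'\le1,\qquad\frac{\Delta'}{\Gamma(\varepsilon')\varepsilon'^3}\ge\frac{\Delta v}{\Gamma'\varepsilon^3}.$$

Take the product of $M$ independent priors from Proposition 3.1 with parameters $(\varepsilon',\Delta')$, and add their data-fidelities. The objective is a sum over the factors, and every denoiser acts on each factor separately. The instance therefore belongs to $\mathcal C(\Delta,v)$.

An algorithm for the product gives an algorithm for any one factor, by including the other factors in the seed. So each factor of the output is $\varepsilon'$-stationary with probability at most $2\sqrt{\varepsilon'}\le1/20$.

If the output is $\varepsilon$-stationary, at least $3M/4$ of its factors are $\varepsilon'$-stationary. By Markov's inequality, this has probability at most $1/15$. Some realization of the prior then has success probability at most $1/10$. ∎

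### B.3 Proof of Proposition 3.3

Let $e_j=\hat G_j-\nabla\mathcal R_1(x_j)$. Between two restarts, $(e_j)$ is a martingale. Its initial second moment is at most $v^2/B^2\le\delta^2$. It has fewer than $B$ increments, each of second moment at most $\delta^2/B$ because $G$ is 1-Lipschitz. So $\mathbb E\|e_j\|^2\le2\delta^2$.

Since $\nabla\mathcal J$ is 2-Lipschitz,

$$\mathcal J(x_{j+1})\le\mathcal J(x_j)-\delta\|\nabla\mathcal J(x_j)\|+2\delta\|e_j\|+\delta^2.$$

Summing over $j$ gives

$$\mathbb E\|\nabla\mathcal J(\hat x)\|\le\frac\Delta{K\delta}+(2\sqrt2+1)\delta\le\frac\varepsilon{10}.$$

Markov's inequality gives the success probability. The number of calls is at most

$$\lceil K/B\rceil B^2+2KB\le B^2+3KB=O(v^2\varepsilon^{-2}+\Delta v\varepsilon^{-3}).\qquad∎$$

### B.4 Proof of Proposition 3.4

RED is gradient descent on $\mathcal F+\mathcal P_1$, whose gradient is 2-Lipschitz and costs one call. While the gradient norm exceeds $\varepsilon$, each step decreases this function by more than $\varepsilon^2/4$. By Lemma 4.4(3), fewer than $4/\varepsilon^2$ such steps can occur. ∎

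## C Discussion on Assumptions

- **Lipschitz residual.** The Jacobian of $D_1$ is a covariance matrix. So $G$ is 1-Lipschitz exactly when $D_1$ is 2-Lipschitz. A Lipschitz denoiser is also assumed by Renaud et al. (2024b).
- **Variance.** If $G$ is 1-Lipschitz, the Gaussian Poincaré inequality gives Assumption 3.2 with $v^2=d$. The parameter $v$ lets us state bounds that do not involve the dimension.
- **Dimension and support.** The dimension of our instances grows as $\varepsilon\to0$, and their priors have full support. We make no claim for a fixed dimension or for compactly supported priors.
- **Access to the potential.** The proof of Lemma 4.5 reveals the denominator of (16). The lower bound of Proposition 3.1 therefore still holds if the algorithm also receives the differences $\mathcal P_s(x)-\mathcal P_{s'}(x')$ between its queries, as an exact gradient-step denoiser would provide.
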